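# The Best Generator for a GAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many generators produce the same family of distributions. In a Generative Adversarial Network (GAN) they define the same population problem, but not the same estimator. We determine the asymptotic variances that can be obtained by changing the generator while keeping the model. Their infimum is a conditional expectation on the connected level sets of the discriminator. With optimal discriminators, the simulation error that remains is governed by the Fisher information carried by these level sets, which can be a vanishing share of the total. A likelihood-free two-step procedure attains the bound without knowledge of the target. Finally, in a well-specified model, using as many fake observations as real ones doubles the variance, whatever the generator. We show that after one appends a dummy coordinate, which the model gets slightly wrong, a single fixed generator brings this factor arbitrarily close to one at all parameter values.

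## 1 Introduction

A GAN (Goodfellow et al., 2014) describes a statistical model through a simulator. One chooses a noise $Z$ in $\mathbb R^{d'}$ and maps $G_\theta$ into $\mathbb R^d$, indexed by $\theta\in\Theta\subset\mathbb R^p$. The model consists of the laws $P_\theta$ of $G_\theta(Z)$. Let $X_1,\dots,X_n$ be i.i.d. observations with law $P^\star$, let $Z_1,\dots,Z_n$ be independent copies of $Z$, and let $D_\alpha$, $\alpha\in\Lambda\subset\mathbb R^q$, be discriminators. The estimator $\hat\theta$ minimizes $\max_\alpha\hat L(\theta,\alpha)$, where

$$\hat L(\theta,\alpha)=\frac1n\sum_{i=1}^n\ln D_\alpha(X_i)+\frac1n\sum_{i=1}^n\ln\big(1-D_\alpha(G_\theta(Z_i))\big).\tag{1}$$

Let $\bar\theta$ solve the same problem for $L=\mathbb E\hat L$. Biau, Cadre, Sangnier and Tanielian (2020) proved that $\sqrt n(\hat\theta-\bar\theta)$ is asymptotically normal, even when $P^\star$ is outside the model, and computed its variance $\mathbf V$.

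The parameter $\bar\theta$ depends on the generator only through the laws $P_\theta$. The formula for $\mathbf V$, however, contains the derivative of $G_\theta(z)$ in $\theta$ at fixed $z$, which these laws do not determine. We therefore ask: *among all the generators of a given model, how small can $\mathbf V$ be?*

An example shows that the choice matters. In the plane, let $P^\star=\mathcal N((\theta_0,\varepsilon),\mathrm{Id})$ with $\varepsilon\ne0$, let $Z$ be standard Gaussian, and set

$$G_\theta(z)=(\theta,0)+\mathrm{Rot}_{\varrho\theta}\,z,$$

where $\mathrm{Rot}_a$ is the rotation of angle $a$. The model is the same for every $\varrho$. Write $\mathbf V_\infty$ for the variance obtained with infinitely many fake observations. With optimal discriminators, we shall see that

$$\mathbf V=\big[1+(1-\varepsilon\varrho)^2\big]\mathbf V_\infty.\tag{2}$$

The usual generator, $\varrho=0$, slides the fake sample and doubles the variance. With $\varrho=1/\varepsilon$ the sample rolls like a wheel along the line $x_2=\varepsilon$, and the simulation error disappears for every $\theta_0$.

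Existing limit theorems for GANs take the generator as given (Biau et al., 2020; Shen et al., 2022; Kaji et al., 2023; Meitz, 2024). With $m$ fake observations and a well-specified model, Kaji et al. obtain $1+n/m$ times the inverse Fisher information, so that efficiency requires $m/n\to\infty$. The same factor is familiar from other simulation-based estimators (McFadden, 1989; Nickl and Pötscher, 2010). It can be reduced by giving up independent draws (Forneron, 2019). Here we keep criterion (1) and its $n$ independent draws.

The closest ideas come from Monte Carlo methods. Jankowiak and Obermeyer (2018) observed that reparameterization gradients correspond to solutions of a transport equation. Jankowiak and Karaletsos (2019) tuned parametric families of divergence-free fields to lower their variance. We use the same freedom. Glasserman and Yao (1992) studied when common random numbers are optimal, and averages over connected level sets appear in the analysis of irreversible Langevin samplers by Rey-Bellet and Spiliopoulos (2015). To our knowledge, the optimum over all generators has not been determined before.

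Section 2 gives the exact bound. Section 3 relates it to Fisher information. Section 4 attains it for an unknown target, and then removes the factor two from well-specified models. The proofs of three lemmas are in Section 5.

## 2 Optimality properties

The noise is either standard Gaussian on $\mathcal Z=\mathbb R^{d'}$ or uniform on $\mathcal Z=(0,1)^{d'}$, and $\gamma$ denotes both its law and its density. We write $\|\cdot\|_2$ for the $L^2$ norm, $\preceq$ for the Loewner order, and $\sigma(t)=1/(1+e^{-t})$. A map is *tame* if it is $C^\infty$ up to the boundary of its domain, and it and each of its derivatives grow at most polynomially.

**Assumption $(H_{\rm reg})$** The sets $\Theta$ and $\Lambda$ are compact and convex, and $P^\star$ has moments of all orders. One has $D_\alpha=\sigma(\lambda_\alpha)$, and the maps $(\alpha,x)\mapsto\lambda_\alpha(x)$ and $(\theta,z)\mapsto G_\theta(z)$ are tame.

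**Assumption $(H_{\rm loc})$** The function $V(\theta)=\max_\alpha L(\theta,\alpha)$ has a unique minimizer $\bar\theta$, and $L(\bar\theta,\cdot)$ has a unique maximizer $\bar\alpha$. Both are interior points. The Hessians $L_{\alpha\alpha}(\bar\theta,\bar\alpha)$ and $H=\nabla^2V(\bar\theta)$ are invertible.

The second assumption collects the uniqueness and nondegeneracy conditions of Biau et al. (2020). Near $\bar\theta$, the maximizer $\alpha(\theta)$ of $L(\theta,\cdot)$ is unique and smooth, with Jacobian $A=-L_{\alpha\alpha}^{-1}L_{\alpha\theta}$ at $\bar\theta$. No densities are required, so $d'<d$ is allowed.

We now describe the competitors of $G$. A *noise field* is a random function $(Z_\theta)_{\theta\in\Theta}$ of class $C^2$, whose $C^2$ norm has moments of all orders, and such that each $Z_\theta$ has law $\gamma$. The generator $\theta\mapsto G_\theta(Z_\theta)$ is called a *version* of $G$. It has the same model as $G$, and its input is whatever randomness was used to build the field. Its estimator is defined by (1), with $n$ independent copies of the field.

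Suppose that $G_\theta$ has a left inverse $G_\theta^-$ that is tame in $(\theta,x)$. This holds for injective affine maps and for smooth embeddings of the closed cube. Then *every* generator $G'_\theta(Z')$ of the model whose $C^2$ norm in $\theta$ has all moments is a version of $G$, whatever the dimension of $Z'$: take $Z_\theta=G_\theta^-(G'_\theta(Z'))$.

The next lemma is in substance the argument of Biau et al. (2020), in a form that covers data-dependent generators.

**Lemma 2.1.** *Assume $(H_{\rm reg})$ and $(H_{\rm loc})$. Let $L_n$ be random functions that converge in probability to $L$ in $C^2(\Theta\times\Lambda)$, with $\nabla L_n(\bar\theta,\bar\alpha)=O_{\mathbb P}(n^{-1/2})$. Then any minimax pair $(\hat\theta,\hat\alpha)$ of $L_n$ is $\sqrt n$-consistent, and*

$$\hat\theta-\bar\theta=-H^{-1}\big(\nabla_\theta L_n+A^\top\nabla_\alpha L_n\big)(\bar\theta,\bar\alpha)+o_{\mathbb P}(n^{-1/2}).$$

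Put $F(\theta,\alpha,z)=\ln(1-D_\alpha(G_\theta(z)))$ and $f=F(\bar\theta,\bar\alpha,\cdot)$. Taking total derivatives at $\bar\theta$, define

$$\xi=\nabla_\theta\ln D_{\alpha(\theta)}(X_1),\qquad\psi_0(z)=\nabla_\theta\big[F(\theta,\alpha(\theta),z)\big].$$

For a noise field, write $Z=Z_{\bar\theta}$ and let $\dot Z$ be its $d'\times p$ Jacobian at $\bar\theta$. By the uniform law of large numbers, Lemma 2.1 applies to every version. Hence $\sqrt n(\hat\theta-\bar\theta)$ converges in law to $\mathcal N(0,\mathbf V)$, with

$$\mathbf V=\mathbf V_\infty+H^{-1}\mathrm{Var}(\psi)H^{-1},\qquad\psi=\psi_0(Z)+\dot Z^\top\nabla f(Z),\tag{3}$$

and $\mathbf V_\infty=H^{-1}\mathrm{Var}(\xi)H^{-1}$. Only $\psi$ depends on the version.

Let $\mathcal O=\{z\in\mathcal Z:\nabla f(z)\ne0\}$. A *contour* is either a connected component of a set $\{f=y\}\cap\mathcal O$, or a single point outside $\mathcal O$. Let $\mathscr R$ be the σ-field of Borel sets that are unions of contours. For a Morse function, the contours are essentially the points of its Reeb graph. Let $\mathscr J$ be the space of smooth divergence-free vector fields with compact support in $\mathcal Z$.

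**Lemma 2.2.** *For $g\in L^2(\gamma)$, the following are equivalent:*

*(i) $g$ is almost everywhere equal to an $\mathscr R$-measurable function;*

*(ii) $g\nabla f$ is curl-free in the sense of distributions, that is, $g\nabla f=\nabla u$ for some $u\in H^1_{\rm loc}(\mathcal Z)$;*

*(iii) $\int g\,J\cdot\nabla f\,{\rm d}z=0$ for all $J\in\mathscr J$.*

We can now answer our question. Set

$$\psi_\star=\mathbb E[\psi_0\mid\mathscr R],\qquad\mathbf V_\star=\mathbf V_\infty+H^{-1}\mathrm{Var}(\psi_\star)H^{-1}.$$

**Theorem 2.1.** *Assume $(H_{\rm reg})$ and $(H_{\rm loc})$.*

*(i) Every version of $G$ satisfies $\mathbf V\succeq\mathbf V_\star$.*

*(ii) There are versions $G_\theta\circ R_\theta$, with $R_\theta$ a $\gamma$-preserving diffeomorphism of $\mathcal Z$, whose variance is arbitrarily close to $\mathbf V_\star$.*

*(iii) If $f$ is constant, all versions have variance $\mathbf V_\star$. Otherwise, every symmetric matrix $\mathbf W\succ\mathbf V_\star$ is the variance of some version.*

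*Proof.* (i) For $u\in C_c^\infty(\mathbb R^{d'})$, the quantity $\mathbb Eu(Z_\theta)$ does not depend on $\theta$. Differentiating gives

$$\mathbb E\big[\dot Z^\top\nabla u(Z)\big]=0.\tag{4}$$

By density, (4) holds for all $u\in H^1(\gamma)$. Let $g$ be bounded and $\mathscr R$-measurable, and write $g\nabla f=\nabla u$ by Lemma 2.2. Since $\nabla u\in L^2(\gamma)$, the Poincaré inequality shows that $u\in H^1(\gamma)$. By (4), $\mathbb E[g(Z)\psi]=\mathbb E[g(Z)\psi_0(Z)]$. Thus $\psi_\star(Z)$ is the conditional expectation of $\psi$ given the contour of $Z$, for every version. In particular, $\mathrm{Var}(\psi)\succeq\mathrm{Var}(\psi_\star)$.

(ii) Given $J_1,\dots,J_p\in\mathscr J$, let $R_\theta$ be the time-one flow of $\sum_j(\theta_j-\bar\theta_j)J_j/\gamma$. It preserves $\gamma$ by Liouville's theorem. For the field $Z_\theta=R_\theta(Z)$, the $j$th coordinate of $\psi$ is $\psi_{0,j}+J_j\cdot\nabla f/\gamma$. By Lemma 2.2,

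$$\overline{\{J\cdot\nabla f/\gamma:J\in\mathscr J\}}=L^2(\mathscr R)^\perp\quad\text{in }L^2(\gamma).\tag{5}$$

The coordinates of $\psi_\star-\psi_0$ belong to this space, so $\|\psi-\psi_\star\|_2$ can be made arbitrarily small.

(iii) If $f$ is constant, then $\psi=\psi_0=\psi_\star$. Otherwise, use (ii) to choose $R_\theta$ with variance below $\mathbf W$. For Gaussian noise, let $Z'$ be a copy of $Z$ and $b$ a centered Gaussian vector in $\mathbb R^p$, all three independent. Put

$$Z_\theta=R_\theta\big(\cos(b\cdot(\theta-\bar\theta))Z+\sin(b\cdot(\theta-\bar\theta))Z'\big).$$

This adds to $\psi$ the term $(Z'\cdot\nabla f(Z))\,b$, which is centered given $Z$. Its variance $\mathbb E|\nabla f|^2\,\mathrm{Var}(b)$ can be any positive semidefinite matrix. For uniform noise, conjugate the rotation by the normal distribution function in each coordinate. ∎

**Remark 2.1.** If $d'=1$, all contours are points, so $G$ itself is optimal for every target and every family of discriminators. At the other extreme, suppose that $\nabla f\ne0$ almost everywhere and that the level sets are connected. Then $\psi_\star=\mathbb E[\psi_0\mid f]$ is the velocity of the quantiles of $F(\theta,\alpha(\theta),Z)$. A best generator is then one under which, to first order, each fake observation keeps its rank in the eyes of the discriminator.

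## 3 Information properties

We now evaluate the bound when the optimal discriminators are available. We take the generator to be invertible and use the noise as a coordinate system.

**Assumption $(H_D)$** Each $G_\theta$ maps $\mathcal Z$ into itself, and $G_{\bar\theta}$ is the identity. The laws $P^\star$ and $P_\theta$ have positive densities $p^\star$ and $p_\theta$ on $\mathcal Z$, and $D_{\alpha(\theta)}=p^\star/(p^\star+p_\theta)$ near $\bar\theta$.

Let $s_\theta=\nabla_\theta\ln p_\theta=-\nabla_\theta\lambda_{\alpha(\theta)}$ be the score, and write $s=s_{\bar\theta}$ and $D=D_{\bar\alpha}$. Define

$$I=\mathrm{Var}(s),\qquad\bar s=\mathbb E[s\mid\mathscr R],\qquad I_{\mathscr R}=\mathrm{Var}(\bar s).$$

Thus $I$ is the Fisher information of an observation, and $I_{\mathscr R}\preceq I$ is the information left when only its contour is known. We measure misspecification by $\delta=\|D-1/2\|_\infty+\|\nabla f\|_\infty$.

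**Theorem 3.1.** *Assume $(H_{\rm reg})$, $(H_{\rm loc})$ and $(H_D)$. Then $h\cdot\psi_\star=0$ for every $h\in\ker I_{\mathscr R}$. If $\delta<\infty$, then*

$$(1/2-\delta)_+^2\,I_{\mathscr R}\preceq\mathrm{Var}(\psi_\star)\preceq(1/2+\delta)^2\,I_{\mathscr R}.\tag{6}$$

*Moreover, fix the model and $\bar\theta$, with $I$ invertible, and let the target vary so that $\delta\to0$. Then*

$$\mathbf V_\star=I^{-1}+I^{-1}I_{\mathscr R}I^{-1}+O(\delta),\tag{7}$$

*whereas every fixed version has $\mathbf V=2I^{-1}+O(\delta)$.*

*Proof.* Let $v=\partial_\theta G_\theta$ at $\bar\theta$. Then $\psi_0=Ds+v^\top\nabla f$. Differentiating $\mathbb Eu(G_\theta(Z))=\int up_\theta$ gives $\mathbb E[v^\top\nabla u]=\mathbb E[us]$, first for $u\in C_c^\infty(\mathbb R^{d'})$ and then for $u\in H^1(\gamma)$.

Let $g$ be bounded and $\mathscr R$-measurable, and let $u$ be the centered solution of $\nabla u=g\nabla f$. The field $u\nabla f$ is curl-free, because $\nabla u$ is parallel to $\nabla f$. By Lemma 2.2, $u$ is $\mathscr R$-measurable. So is $D=1-e^f$. Therefore

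$$\mathbb E\big[g\,(\psi_\star-D\bar s)\big]=\mathbb E[u\bar s],$$

which proves the first claim.

Both noise laws have Poincaré constant at most one, so $\|u\|_2\le\|\nabla f\|_\infty\|g\|_2$. Taking the supremum over $g$, we obtain

$$\|h\cdot(\psi_\star-\bar s/2)\|_2\le\delta\,\|h\cdot\bar s\|_2,\qquad h\in\mathbb R^p.$$

Since $\bar s$ is centered, (6) follows.

Finally, $\xi=-((1-D)s)(X_1)$ and $p^\star(1-D)=\gamma D$. Hence

$$\mathrm{Var}(\xi)=\mathbb E[D(1-D)ss^\top]-\mathbb E[Ds]\,\mathbb E[Ds]^\top=I/4+O(\delta).$$

The envelope theorem gives $\nabla V(\theta)=\int\ln(1-D_{\alpha(\theta)})s_\theta\,p_\theta$, so

$$H=\mathbb E[Dss^\top]+\mathbb E\big[(f+\ln2)(\partial_\theta s_\theta+ss^\top)\big]=I/2+O(\delta).$$

Together with (6), this proves (7). For a fixed version, $\psi=Ds+(v+\dot Z)^\top\nabla f=s/2+O(\delta)$ in $L^2$, which gives the last claim. ∎

Consider the loss $n(\hat\theta-\bar\theta)^\top I(\hat\theta-\bar\theta)$ under slight misspecification. Its asymptotic mean is $2p$ for a fixed generator, and $p+\mathrm{tr}(I^{-1}I_{\mathscr R})$ at the bound. The trace counts the parameters that must pay for simulation, and it can be much smaller than $p$.

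For example, take the full Gaussian model in dimension $d\ge2$, so that $p=d(d+3)/2$. Suppose that $f$ is radial and $\nabla f\ne0$ almost everywhere. The contours are spheres, and the scores $z_i$ and $z_iz_j-\mathbf 1_{i=j}$ average to multiples of $|z|^2-d$. So $\mathbf V_\star-\mathbf V_\infty$ has rank at most one, however large the misspecification.

Symmetry is not needed for the trace to be small. Let $g$ be any smooth nonconstant function on $[0,1]^{d'}$. Consider the trigonometric polynomials with frequencies in $\{-K,\dots,K\}^{d'}$ that are orthogonal to $1$ and $g$. Take the exponential family they span, with $\Theta$ a ball around $0$ and with its Knothe–Rosenblatt generator. Take the target density $p^\star=ce^{-\varepsilon g}-1$, where $c$ normalizes, and the discriminators $D_\alpha=p^\star/(p^\star+p_\alpha)$.

At $\theta=0$ one has $f=\varepsilon g-\ln c$, so $\nabla V(0)=\mathbb E[fs]=0$. As $\varepsilon\to0$, the function $V$ converges in $C^2$ to a function with a unique nondegenerate minimum at $0$. Our assumptions therefore hold for small $\varepsilon\ne0$, with $\bar\theta=0$ and $\delta=O(\varepsilon)$, and the contours are those of $g$.

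**Theorem 3.2.** *In this model, if $d'\ge2$, then $\mathrm{tr}(I^{-1}I_{\mathscr R})/p\to\gamma(\nabla g=0)$ as $K\to\infty$.*

*Proof.* The trace equals $\sum_j\|\mathbb E[e_j\mid\mathscr R]\|_2^2$ for an orthonormal basis $(e_j)$ of the scores. Restoring the omitted directions changes it by at most two. Let $Z'$ be a copy of $Z$ that is conditionally independent given $\mathscr R$. Up to $o(1)$, the ratio is

$$\mathbb E\Big[(2K+1)^{-d'}\sum_{|m|_\infty\le K}e^{2\pi{\rm i}\,m\cdot(Z-Z')}\Big],$$

which tends to $\mathbb P(Z=Z')$ by dominated convergence, as in Wiener's lemma.

If $Z\notin\mathcal O$, then $Z'=Z$. To treat $\mathcal O$, list the atoms of the conditional law of $Z$ by $\mathscr R$-measurable maps $a_1,a_2,\dots$. Near a point of $\mathcal O$, each $a_j$ is a function of $f$. So $\{z:a_j(z)=z\}$ locally meets each level set at most once, and is null in $\mathcal O$ because $d'\ge2$. Hence $\mathbb P(Z=Z',Z\in\mathcal O)=0$. ∎

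Thus, letting $\varepsilon\to0$ and then $K\to\infty$, the best generators halve the asymptotic risk whenever $\nabla g\neq0$ almost everywhere.

## 4 Statistical analysis

### 4.1 Attaining the bound for an unknown target

The maps $R_\theta$ of Theorem 2.1 depend on $P^\star$. We estimate them from the same $n$ observations and $n$ draws, without evaluating any model density. The second step below is a regression on control variates, in the spirit of Jankowiak and Karaletsos (2019) and Portier and Segers (2019).

Fix a sequence $(J_l)$ in $\mathscr J$ such that each $J\in\mathscr J$ is a uniform limit of linear combinations of the $J_l$ supported in a common compact set. Put $w_l=J_l/\gamma$. After rescaling and inserting zero terms, we may assume that $w_l$ vanishes for $|z|>l$ and has $C^3$ norm at most one. Let $k=k_n\to\infty$ with $k=o(\ln n)$. For $a\in\mathbb R^k$, let $\Phi_a$ be the time-one flow of $\sum_{l\le k}a_lw_l$. We write $\mathbb P_n$ for the average over $Z_1,\dots,Z_n$.

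1. Solve (1) with the generator $G$, obtaining $(\tilde\theta,\tilde\alpha)$. At this point compute
$$\tilde A=-\hat L_{\alpha\alpha}^{-1}\hat L_{\alpha\theta},\qquad\tilde\psi=\nabla_\theta F+\tilde A^\top\nabla_\alpha F,\qquad\tilde b=(w_l\cdot\nabla_zF)_{l\le k}.$$
2. Let $\tilde C\in\mathbb R^{p\times k}$ minimize $\mathbb P_n|\tilde\psi+C\tilde b|^2+|C|^2/k$, where $|C|$ is the Frobenius norm.
3. Put $a(\theta)=\tilde C^\top(\theta-\tilde\theta)$ and solve (1) with the generator $G_\theta\circ\Phi_{a(\theta)}$, obtaining $\hat\theta$.

**Theorem 4.1.** *Under $(H_{\rm reg})$ and $(H_{\rm loc})$, $\sqrt n(\hat\theta-\bar\theta)$ converges in law to $\mathcal N(0,\mathbf V_\star)$.*

*Proof.* **The regression.** Let $b=(w_l\cdot\nabla f)_{l\le k}$, and let $C_k$ minimize $\mathbb E|\psi_0+Cb|^2+|C|^2/k$. By (5), $b$ is centered and

$$\mathbb E|\psi_0+Cb|^2=\mathbb E|\psi_\star|^2+\mathbb E|\psi_0+Cb-\psi_\star|^2.$$

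Compare $C_k$ with a fixed matrix padded with zeros. By (5) and the choice of $(J_l)$, this shows that $\psi_0+C_kb\to\psi_\star$ in $L^2$.

By Lemma 2.1 and tameness, $\tilde\theta$, $\tilde\alpha$ and $\tilde A$ are $\sqrt n$-consistent. We have

$$\tilde C=-\mathbb P_n[\tilde\psi\tilde b^\top]\big(\mathbb P_n[\tilde b\tilde b^\top]+\mathrm{Id}/k\big)^{-1},$$

and the inverse has operator norm at most $k$. It follows that $|\tilde C-C_k|=O_{\mathbb P}(k^cn^{-1/2})$ for a constant $c$. Since $\psi_0+C_kb-\psi_\star$ is centered and tends to zero in $L^2$,

$$\tilde C\,\mathbb P_nb=\mathbb P_n(\psi_\star-\psi_0)+o_{\mathbb P}(n^{-1/2}).\tag{8}$$

Comparison with $C=0$ also gives $|\tilde C|^2\le k\,\mathbb P_n|\tilde\psi|^2$. So, for a constant $c_1$, one has $\sup_\theta|a(\theta)|_1\le c_1k$ with probability tending to one.

**The criterion.** Step 3 uses $L_n(\theta,\alpha)=\hat L(\theta,\alpha)+\Delta_n(\theta,\alpha,a(\theta))$, where

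$$\Delta_n(\theta,\alpha,a)=\mathbb P_n\big[F(\theta,\alpha,\Phi_a(\cdot))-F(\theta,\alpha,\cdot)\big].$$

The summands are centered, because $\Phi_a$ preserves $\gamma$, and they vanish for $|Z_i|>k$. For $|a|_1\le c_1k$, Gronwall's inequality bounds their derivatives of order at most three in $(\theta,\alpha,a)$ by $e^{O(k)}=n^{o(1)}$.

Apply Hoeffding's inequality on a grid of mesh $1/n$, whose cardinality has logarithm $O(k\ln n)$. It shows that all derivatives of $\Delta_n$ of order at most two are $O_{\mathbb P}(n^{-2/5})$, uniformly on this region. In particular, $L_n\to L$ in $C^2$.

At $a=0$, the derivatives of $\Delta_n$ in $(\theta,\alpha)$ vanish, and $\nabla_a\Delta_n(\bar\theta,\bar\alpha,0)=\mathbb P_nb$. Since $|a(\bar\theta)|_1=O_{\mathbb P}(kn^{-1/2})$, moving from $0$ to $a(\bar\theta)$ changes each first derivative by $O_{\mathbb P}(kn^{-9/10})$. Thus, at $(\bar\theta,\bar\alpha)$,

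$$\nabla_\theta L_n=\nabla_\theta\hat L+\tilde C\,\mathbb P_nb+o_{\mathbb P}(n^{-1/2}),\qquad\nabla_\alpha L_n=\nabla_\alpha\hat L+o_{\mathbb P}(n^{-1/2}).$$

Lemma 2.1 and (8) now give

$$\hat\theta-\bar\theta=-H^{-1}\frac1n\sum_{i=1}^n\big(\xi_i+\psi_\star(Z_i)\big)+o_{\mathbb P}(n^{-1/2}),$$

where $\xi_i$ is $\xi$ evaluated at $X_i$. The summands are i.i.d. with mean $\nabla V(\bar\theta)=0$, and the central limit theorem concludes the proof. ∎

### 4.2 Near-efficiency in well-specified models

Suppose now that $P^\star=P_{\theta_0}$, for an unknown interior point $\theta_0$. We use logistic discriminators.

**Assumption $(H_T)$** One has $\lambda_\alpha=\alpha\cdot T$ with $T_1=1$, and $0$ is interior to $\Lambda$. The matrix $M_\theta=\int TT^\top{\rm d}P_\theta$ is invertible for all $\theta\in\Theta$. The map $\tau(\theta)=\int T\,{\rm d}P_\theta$ is injective, and its Jacobian $\dot\tau$ has rank $p$ on $\Theta$.

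In this subsection we put

$$s_\theta=\dot\tau^\top M_\theta^{-1}T,\qquad I_T(\theta)=\dot\tau^\top M_\theta^{-1}\dot\tau.$$

Under $P_\theta$, the vector $s_\theta$ is centered, because $T_1=1$, and has variance $I_T(\theta)$. In a regular dominated model it is the projection of the score on the span of $T$. Thus $I_T$ is the Fisher information whenever this span contains the scores, as for an exponential family with sufficient statistic $T$.

Here $D_{\bar\alpha}=1/2$ and $f$ is constant. By Theorem 2.1, all versions have the same variance, which is $2I_T(\theta_0)^{-1}$ by (9) below. But Theorem 3.1 suggests that a little misspecification would help, and we can introduce it on purpose.

Append to each observation an independent $\mathcal N(\varepsilon,1)$ variable, and replace the model by $P_\theta\otimes\mathcal N(0,1)$. Add the known log-likelihood ratio of this dummy coordinate to the discriminators:

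$$D_\alpha(x,u)=\sigma(\alpha\cdot T(x)+\ell(u)),\qquad\ell(u)=\varepsilon u-\varepsilon^2/2.$$

We call this the *padded problem*. It needs no preliminary estimate.

**Theorem 4.2.** *Assume $(H_{\rm reg})$ and $(H_T)$, and let $\eta>0$. There exist $\varepsilon>0$ and a generator of the model $P_\theta\otimes\mathcal N(0,1)$, depending neither on $\theta_0$ nor on $n$, with the following property. For every interior $\theta_0$, the estimator (1) of the padded problem satisfies*

$$\sqrt n(\hat\theta-\theta_0)\to\mathcal N(0,\mathbf V)\ \text{in law},\qquad\mathbf V\preceq(1+\eta)\,I_T(\theta_0)^{-1}.$$

The generator must imitate the rolling motion of the introduction at all $\theta$ simultaneously. When $p\ge2$, the required velocities need not satisfy the compatibility conditions of a gradient, so they cannot simply be integrated. The next lemma overcomes this by making the noise oscillate rapidly.

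**Lemma 4.1.** *Let $s:\Theta\times\mathbb R^{d'}\to\mathbb R^p$ be tame, with $s(\theta,\cdot)$ centered under the standard Gaussian law, and let $\eta>0$. For all small $\varepsilon>0$, there is a noise field $(Z_\theta,U_\theta)$ with standard Gaussian marginals on $\mathbb R^{d'}\times\mathbb R$ such that*

$$\sup_{\theta\in\Theta}\|\varepsilon\nabla_\theta U_\theta-s(\theta,Z_\theta)\|_2\le\eta.$$

*Proof of Theorem 4.2.* Uniform noise is a tame function of Gaussian noise, so we may assume that $Z$ is Gaussian. Let $\varphi_a$ be the density of $\mathcal N(a,1)$. Then $\sigma(\ell)=\varphi_\varepsilon/(\varphi_0+\varphi_\varepsilon)$. Put

$$c_\varepsilon=\int\frac{\varphi_0\varphi_\varepsilon}{\varphi_0+\varphi_\varepsilon},$$

which tends to $1/2$ as $\varepsilon\to0$.

In the padded problem, $L(\theta,\cdot)$ is strictly concave, $L(\theta,0)$ does not depend on $\theta$, and

$$\nabla_\alpha L(\theta,0)=c_\varepsilon(\tau(\theta_0)-\tau(\theta)).$$

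So the unique solution is $(\bar\theta,\bar\alpha)=(\theta_0,0)$. At this point $L_{\theta\theta}=0$, $L_{\alpha\theta}=-c_\varepsilon\dot\tau$ and $L_{\alpha\alpha}=-c_\varepsilon M_{\theta_0}$. Hence $(H_{\rm loc})$ holds, with $H=c_\varepsilon I_T$ and $A^\top T=-s_{\theta_0}$.

The reflection $u\mapsto\varepsilon-u$ shows that $\int(1-\sigma(\ell))^2\varphi_\varepsilon=\int\sigma(\ell)^2\varphi_0$. These two integrals add up to $c_\varepsilon$. Since $\xi=-(1-\sigma(\ell))s_{\theta_0}$, we get $\mathrm{Var}(\xi)=c_\varepsilon I_T/2$. For the generator $(G_\theta(Z_\theta),U_\theta)$, formula (3) becomes

$$\mathbf V=\frac{I_T^{-1}}{2c_\varepsilon}+\frac{I_T^{-1}\mathrm{Var}(\psi)I_T^{-1}}{c_\varepsilon^2},\qquad\psi=\sigma(\ell(U_\theta))\big[s_\theta(G_\theta(Z_\theta))-\varepsilon\nabla_\theta U_\theta\big]\Big|_{\theta=\theta_0}.\tag{9}$$

Apply Lemma 4.1 to $s(\theta,z)=s_\theta(G_\theta(z))$. It makes $\|\psi\|_2$ as small as we wish, uniformly in $\theta_0$, with $\varepsilon$ as small as we wish. The eigenvalues of $I_T$ are bounded away from zero on $\Theta$, and the result follows. ∎

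For $\varepsilon=0$, (9) gives $\mathbf V=2I_T^{-1}$. The example of the introduction is the case $T=(1,x)$ and $G_\theta(z)=\theta+z$, with $(Z_\theta,U_\theta)$ rotating at speed $\varrho$. There $s_\theta(G_\theta(Z_\theta))=Z_\theta$ and $\partial_\theta U_\theta=\varrho Z_\theta$, so (9) reduces to (2).

**Remark 4.1.** These results describe first-order asymptotics of the exact minimax estimator. The generator of Theorem 4.2 oscillates quickly when $\eta$ is small, and we make no claim about the sample size or the optimization effort it requires. Theorem 2.1 does not cover generators that jump in $\theta$, or that have redundant parameters.

## 5 Technical results

### 5.1 Proof of Lemma 2.1

Uniform convergence, compactness and uniqueness imply that $(\hat\theta,\hat\alpha)\to(\bar\theta,\bar\alpha)$ in probability. With probability tending to one, for all $\theta$ in a fixed neighborhood of $\bar\theta$, the maximizers of $L_n(\theta,\cdot)$ lie in a small ball around $\bar\alpha$ on which this function is strictly concave. The maximizer is then unique and interior, and the envelope theorem gives $\nabla L_n(\hat\theta,\hat\alpha)=0$. By Taylor's formula,

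$$0=\nabla L_n(\bar\theta,\bar\alpha)+\big(\nabla^2L(\bar\theta,\bar\alpha)+o_{\mathbb P}(1)\big)\begin{pmatrix}\hat\theta-\bar\theta\\\hat\alpha-\bar\alpha\end{pmatrix}.$$

The Schur complement of $L_{\alpha\alpha}$ in $\nabla^2L(\bar\theta,\bar\alpha)$ is $H$. So this matrix is invertible, and the first block row of its inverse is $H^{-1}(\mathrm{Id},A^\top)$. ∎

### 5.2 Proof of Lemma 2.2

All three properties hold for every $g$ when $d'=1$, so let $d'\ge2$. The two forms of (ii) agree because $\mathcal Z$ is convex. Integration by parts shows that (ii) implies (iii). The converse follows by taking $J=(\partial_j\zeta)e_i-(\partial_i\zeta)e_j$, with $\zeta\in C_c^\infty(\mathcal Z)$ and $(e_i)$ the canonical basis.

Cover $\mathcal O$ by countably many open sets $B_i$, each of which is a box in a chart whose first coordinate is $f$.

Assume (i). On $B_i$ we have $g=g_i(f)$, so $g\nabla f$ is the gradient of a primitive of $g_i$ composed with $f$. Thus $g\nabla f$ is curl-free on $\mathcal O$.

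To cross the critical set, take a ball $B$ with $\bar B\subset\mathcal Z$. By Sard's theorem, $C=f(\bar B\setminus\mathcal O)$ is a compact null set. The function $g^{(m)}=g\,\mathbf 1\{\mathrm{dist}(f,C)>1/m\}$ is $\mathscr R$-measurable and vanishes near $B\setminus\mathcal O$. So $g^{(m)}\nabla f$ is curl-free on $B$. Since $f^{-1}(C)\cap\mathcal O$ is null, these fields converge to $g\nabla f$ in $L^2(B)$. This proves (ii).

Assume (ii). In the chart on $B_i$, the first partial derivative of $u$ is $g$ and the others vanish. Hence $g=g_i(f)$ almost everywhere on $B_i$, for a Borel function $g_i$. Outside one Borel null set $N\subset\mathbb R$, we have $g_i=g_j$ on $f(B_i\cap B_j)$ for all $i,j$. Define $\tilde g$ as $g_i(f)$ on $B_i\setminus f^{-1}(N)$, as $0$ on $\mathcal O\cap f^{-1}(N)$, and as $g$ outside $\mathcal O$. Then $\tilde g=g$ almost everywhere. Moreover, $\tilde g$ is locally constant on each set $\{f=y\}\cap\mathcal O$, so it is constant on contours. ∎

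### 5.3 Proof of Lemma 4.1

It suffices to obtain a fixed multiple of $\eta$. In the first three steps, $s=s(z)$ does not depend on $\theta$. We construct a smooth field $(Z_t,U_t)_{t\in\mathbb R^p}$, with standard Gaussian marginals and bounded derivatives, such that

$$\|\nabla_tU_t-s(Z_t)\|_2\le3\eta\quad\text{for all }t.\tag{10}$$

**Step 1: a periodic function whose gradient is distributed like $s$.** Partition $\mathbb R^{d'}$ into finitely many boxes $B_i$, of masses $m_i>0$, such that

$$\Big\|s-\sum_ia_i\mathbf 1_{B_i}\Big\|_2\le\eta,\qquad a_i=\mathbb E[s\mid B_i].$$

We claim that there is a constant $M$ with the following property. For every $\rho\in(0,1)$, there are a smooth function $\Psi$ on the torus $\mathbb T^p$ and disjoint open sets $\Omega_i$, of measure greater than $\rho m_i$, such that $|\nabla\Psi|\le M$ and $\nabla\Psi=a_i$ on $\Omega_i$.

This is the lamination construction of the calculus of variations (see Müller, 1999). Suppose that $\nabla\Psi=a$ on an open set $\Omega\subset(0,1)^p$, where $a=\mu a'+(1-\mu)a''$ and $0<\mu<1$. If $a'=a''$, simply cut $\Omega$ in proportions $\mu$ and $1-\mu$. Otherwise, add to $\Psi$ the function

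$$N^{-1}\zeta(y)\,h\big(N(a'-a'')\cdot y\big).$$

Here $\zeta\in C_c^\infty(\Omega;[0,1])$ equals one on most of $\Omega$. The function $h$ is a smoothed $1$-periodic sawtooth with $|h'|\le1$, whose slopes are $1-\mu$ and $-\mu$ on intervals of lengths close to $\mu$ and $1-\mu$.

For large $N$, the new gradient equals $a'$ and $a''$ on open sets whose measures are as close as we wish to $\mu|\Omega|$ and $(1-\mu)|\Omega|$. Its supremum has grown by at most $|a'-a''|+1$. Start from $\Psi=0$, whose gradient is $\sum_im_ia_i=0$, and split off $a_1,a_2,\dots$ in turn. This proves the claim. We subtract a constant so that $\int\Psi=0$.

**Step 2: a Gaussian vector that follows the gradient.** Choose $\beta_i\in C_c^\infty(\Omega_i;[0,1])$ and $\kappa_i\in C_c^\infty(B_i^\circ;[0,1])$ with $\int\beta_i=\int\kappa_i\,{\rm d}\gamma=\rho m_i$. Put

$$r_y(z)=\rho\sum_i\beta_i(y)\Big(\frac{\kappa_i(z)}{m_i}-\sum_j\kappa_j(z)\Big).$$

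Then $r_y\ge-\rho$ and $\int r_y(z)\,{\rm d}y=0$. Each bracket has compact support and $\gamma$-integral zero. Hence $r_y\gamma=-\mathrm{div}\sum_i\beta_i(y)K_i$ for some smooth compactly supported fields $K_i$.

Following Moser (1965), let $S_y$ be the flow, over $\tau\in[0,1]$, of the field

$$\frac{\sum_i\beta_i(y)K_i}{(1+\tau r_y)\gamma}.$$

It carries $\gamma$ to $(1+r_y)\gamma$, is smooth in $(y,z)$, and is the identity outside a compact set.

Let $Y$ be uniform on $\mathbb T^p$ and independent of $Z\sim\gamma$. The pair $(Y,S_Y(Z))$ has density $1+r_y(z)$ with respect to ${\rm d}y\otimes\gamma$. So $S_Y(Z)$ is exactly standard Gaussian. This density is at least $\rho\sum_i\beta_i(y)\kappa_i(z)/m_i$, so the pair lies in $\bigcup_i\Omega_i\times B_i$ with probability at least $\rho^3$. For $\rho$ close to one,

$$\|\nabla\Psi(Y)-s(S_Y(Z))\|_2\le2\eta.\tag{11}$$

**Step 3: the dummy coordinate.** Write $\Psi=\mathrm{div}\,\Xi$ on $\mathbb T^p$, and let $\chi\in C_c^\infty(\mathbb R;[0,1])$ equal one on a large interval. The field

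$$W(y,u)=\big((u\chi(u)-\chi'(u))\,\Xi(y),\ \chi(u)\Psi(y)\big)$$

satisfies $\mathrm{div}(\varphi_0(u)W)=0$. Its flow $Q_\tau$ therefore preserves ${\rm d}y\otimes\mathcal N(0,1)$. With $U\sim\mathcal N(0,1)$ independent of $(Y,Z)$, set

$$(Y_t,U_t)=Q_{1/N}(Y+Nt,U),\qquad Z_t=S_{Y_t}(Z).$$

For each $t$, the triple $(Y_t,U_t,Z)$ has the law of $(Y,U,Z)$. So $(Z_t,U_t)$ is standard Gaussian, and (11) holds with $Y_t$ in place of $Y$. Since $Q_{1/N}=\mathrm{id}+W/N+O(N^{-2})$ in $C^1$,

$$\nabla_tU_t=\chi(U)\nabla\Psi(Y_t)+O(1/N).$$

Choosing first $\chi$ and then $N$ gives (10).

**Step 4: patching.** Choose $\delta>0$ such that $\|s(\theta,\cdot)-s(\theta',\cdot)\|_2\le\eta$ whenever $|\theta-\theta'|\le\delta$. Let $\theta^1,\dots,\theta^m$ be a $\delta/2$-net of $\Theta$. Take independent fields $(Z^j_t,U^j_t)$ satisfying (10) for $s(\theta^j,\cdot)$, and an independent radius $R$, uniform on $[\delta/2,\delta]$.

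Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $\pi/2$ on $[0,\infty)$. For $\iota>0$, put

$$\vartheta_j(\theta)=\vartheta\Big(\frac{R-|\theta-\theta^j|}{\iota}\Big),\qquad\omega_j=\sin\vartheta_j\prod_{i<j}\cos\vartheta_i.$$

At each $\theta$ one of the angles equals $\pi/2$, so $\sum_j\omega_j^2=1-\prod_j\cos^2\vartheta_j=1$. Consequently,

$$(Z_\theta,U_\theta)=\sum_j\omega_j(\theta)\big(Z^j_{\theta/\varepsilon},U^j_{\theta/\varepsilon}\big)$$

is standard Gaussian given $R$, and defines a noise field. Moreover,

$$\varepsilon\nabla_\theta U_\theta-s(\theta,Z_\theta)=\Big[\sum_j\omega_j(\nabla U^j)_{\theta/\varepsilon}-s(\theta,Z_\theta)\Big]+\varepsilon\sum_jU^j_{\theta/\varepsilon}\nabla\omega_j.$$

Fix $\theta$. Except on an event that depends only on $R$ and has probability at most $2m\iota/\delta$, every angle is $0$ or $\pi/2$. In that case one weight $\omega_j$ equals one, the others vanish, and $|\theta-\theta^j|\le\delta$. Given $R$, the bracket then has $L^2$ norm at most $4\eta$.

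On the exceptional event, the conditional norm of the bracket is bounded independently of $\theta$, $\iota$ and $\varepsilon$. For small $\iota$, its unconditional norm is therefore at most $5\eta$, uniformly in $\theta$. Once $\iota$ is fixed, the last sum has norm $O(\varepsilon)$, again uniformly in $\theta$. The total is at most $6\eta$ for all small $\varepsilon$. ∎
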